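# ReCORe: Capitalizing on Replayed Rewards Attains the Minimax Regret of Finite-Armed Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose a linear bandit algorithm, ReCORe, that explores by resampling its own rewards. With $K$ arms, $d$ features, and an unknown noise level $\sigma$, its $n$-round regret is $O(\sigma\sqrt{dn\log(eK/d)}+d\log(en/d))$. This improves the $\tilde O(d\sqrt{n\log K})$ bound for LinCORe of Wang, Kveton, and Karimzadehgan (2021). It also sharpens the classical rate $\sqrt{dn\log K}$. We prove a matching lower bound. Together, the bounds show that the minimax regret with a fixed arm set and unit Gaussian noise is $\Theta(\min\{n,\sqrt{dn\log(eK/d)}\})$ for all $2\le d\le K\le 2^d$ and $n\ge d$. The upper bound extends to non-Gaussian noise and to arbitrary unequal variances.

## 1 Introduction

In a *multi-armed bandit*, an agent pulls one of $K$ arms in each of $n$ rounds and sees a noisy reward of that arm only. In a *stochastic linear bandit*, the mean rewards are linear in known $d$-dimensional features, so one pull is informative about many arms (Lattimore and Szepesvári, 2020).

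Most algorithms must be told how noisy the rewards are. Wang et al. (2021) proposed LinCORe, which instead perturbs its history with draws from a *reward pool* of past observations. Their main theorem bounds its regret by $\tilde O(d\sqrt{n\log K})$ when all arms have Gaussian noise of the same variance. They left a more general analysis open.

That bound is a factor of $\sqrt d$ above the classical rate $\sqrt{dn\log K}$ (Bubeck et al., 2012). The classical rate is itself not always tight. For $K=d$, the minimax regret is $\Theta(\sqrt{dn})$ (Audibert and Bubeck, 2009). For $K$ polynomial in $d$, the lower bounds that we know of for a fixed arm set are only of order $\sqrt{dn}$. In this work, we identify the correct rate and attain it with a reward pool.

Our contributions are as follows. First, we modify LinCORe so that the leading term of its regret is $O(\sigma\sqrt{dn\log(eK/d)})$, without knowledge of $\sigma$ or $n$. Second, we prove that no algorithm has a better rate for any $d\le K\le 2^d$, even if it knows both. Finally, we obtain the same leading term when the noise levels of the arms are arbitrary and unknown.

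## 2 Setting

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\|x\|_M=\sqrt{x^\top Mx}$. The complement of an event $E$ is $\bar E$. A centered variable $X$ is $\sigma^2$-sub-Gaussian if $\mathbb E e^{sX}\le e^{s^2\sigma^2/2}$ for all real $s$.

There are $K\ge d\ge2$ arms with known nonzero features $x_1,\dots,x_K$. These span $\mathbb R^d$ and need not be distinct. Each pull of arm $i$ returns an independent draw from a distribution with mean $\mu_i=x_i^\top\theta_*\in[0,1]$. Arm 1 is optimal and $\Delta_i=\mu_1-\mu_i$. The regret $R(n)$ is the expected sum of the gaps of the first $n$ pulled arms. Throughout,
$$L=\log(eK/d)\ge1 .$$

**Assumption 1.** The noise of every arm is $\sigma^2$-sub-Gaussian and has variance at least $\sigma^2/\kappa$. The agent knows $\kappa\ge1$ but not $\sigma>0$.

The noise distributions may differ across arms. The Gaussian model of Wang et al. (2021) satisfies the assumption with $\kappa=1$.

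## 3 Capitalizing on Replayed Rewards

We explain the design in Section 3.1 and state the algorithm in Section 3.2.

### 3.1 Key Ideas and Informal Justification

LinCORe fits its model to adaptively collected data. Its analysis must therefore allow errors of $\sqrt d$ standard errors, and the pool is inflated to match. ReCORe keeps a list of chosen arms, the *design*, and pulls the whole list again whenever its length doubles. The new rewards are independent of the list, so the error of each arm is of the order of one standard error. Since a $\sqrt n$ regret grows geometrically from one doubling to the next, replaying changes the leading term by only a constant factor.

Making all $K$ estimates accurate would still cost a factor of $\sqrt{\log K}$. We pay only $\sqrt{\log(eK/d)}$ and let about $d$ estimates be wrong. An overestimated arm gets pulled, and its own rewards then correct its estimate. An underestimated arm gets a new chance at the next replay. These repeated chances also remove the need for a $\log n$ factor in the bonus.

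### 3.2 ReCORe in a Stochastic Linear Bandit

We denote the design by $J_1,J_2,\dots\in[K]$, and let $X_\ell=x_{J_\ell}$ and $G_t=\sum_{\ell<t}X_\ell X_\ell^\top$. The index $t$ counts design entries, which we call *steps*, and not rounds. A pool $\mathcal R$ is a finite list of numbers that is symmetric about zero. Its variance is $\sigma^2(\mathcal R)$. We let $\psi(\mathcal R)=\max_{y\in\mathcal R}y^2/\sigma^2(\mathcal R)$, with $\psi=1$ for an all-zero pool.

**Algorithm 1 (ReCORe).** *Input:* scale ratio $\alpha$ and resampling constant $r_0$.

Choose $J_1,\dots,J_{2d}$ so that $\|x_i\|_{G_{2d+1}^{-1}}\le1$ for all $i$ (Appendix A.1). Then run the following *epoch* for $N=2d,4d,8d,\dots$

1. **Replay.** For each $\ell\in[N]$, pull $J_\ell$ twice and observe $Y_\ell,Y'_\ell$. Set $\hat\theta=G_{N+1}^{-1}\sum_{\ell\le N}X_\ell Y_\ell$.
2. **Pool.** Let $\mathcal R$ consist of $\pm(Y_\ell-Y'_\ell)$ for $\ell\in[N]$. Set $r=\lceil r_0\psi(\mathcal R)^2\log(KN)\rceil$.
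3. **Explore.** For $t=N+1,\dots,2N$:
   - If $t=N+1$, or $\det G_t$ has more than doubled since the last refresh, *refresh*: draw $Z^j_\ell$ i.i.d. from $\mathcal R$ and set, for all $i$,
   $$s_i^2=\frac1r\sum_{j=1}^r\Big(x_i^\top G_t^{-1}\sum_{\ell<t}X_\ell Z_\ell^j\Big)^2 .$$
   - If $t=N+1$, set $h_i=\sigma^2(\mathcal R)/s_i^2$, or $h_i=1$ if $s_i=0$.
   - Let $T_{i,t}$ and $\Sigma_{i,t}$ be the number and the sum of the rewards of arm $i$ in steps $N+1,\dots,t-1$. Set
   $$\hat\mu_{i,t}=\frac{h_i\,x_i^\top\hat\theta+\Sigma_{i,t}}{h_i+T_{i,t}},\qquad b_{i,t}=\alpha s_i .$$
   - Pull $J_t\in\arg\max_i(\hat\mu_{i,t}+b_{i,t})$.

The term inside the square is the change in the prediction for arm $i$ when the history is perturbed as in LinCORe. The bonus is thus the spread of $r$ perturbed fits. The estimate $\hat\mu_{i,t}$ treats the regression as a prior worth $h_i$ pulls.

## 4 Regret Analysis

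Our main result is the following gap-free bound.

**Theorem 1.** *There are universal constants $A$ and $r_0$ such that, under Assumption 1, ReCORe with $\alpha=\sqrt{2\kappa AL}$ satisfies*
$$R(n)\le C\Big(\sigma\sqrt{dn\log(eK/d)}+d\log(en/d)\Big)$$
*for all $n\ge d$. The constant $C$ depends only on $\kappa$.*

The leading term cannot be improved when $K\le 2^d$.

**Theorem 2.** *There is a universal $c>0$ with the following property. For all $2\le d\le K$, $n\ge d$, and $\sigma>0$, there are $K$ features in $\mathbb R^d$ on which every algorithm has*
$$R(n)\ge c\min\Big\{n,\ \sigma\sqrt{dn\min\{d,\log(eK/d)\}}\Big\}$$
*under $\mathcal N(0,\sigma^2)$ noise, for some $\theta_*$ with all means in $[0,1]$.*

Note that $d\log(en/d)\le2\sqrt{dn}$, and that $L\le d$ when $K\le2^d$. The two theorems therefore determine the minimax rate.

**Corollary 3.** *Let $2\le d\le K\le2^d$ and $n\ge d$. With $\mathcal N(0,1)$ noise, the minimax regret on the worst set of $K$ arms in $\mathbb R^d$ is $\Theta(\min\{n,\sqrt{dn\log(eK/d)}\})$, and ReCORe attains it.*

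A restarted version of ReCORe needs no relation between the noise levels of different arms.

**Theorem 4.** *Let the noise of arm $i$ be $\sigma_i^2$-sub-Gaussian with variance at least $\sigma_i^2/\kappa$, for arbitrary unknown $\sigma_i\ge0$. Given $\kappa$ and $n\ge d$, the algorithm in Appendix A.2 satisfies*
$$R(n)\le C\Big(\max_i\sigma_i\sqrt{dn\log(eK/d)}+d\log^3(en)\Big),$$
*where $C$ depends only on $\kappa$.*

We prove Theorems 1 and 4 in Appendix A.2, and Theorem 2 in Appendix A.5.

### 4.1 Discussion

In the setting of Wang et al. (2021), Theorem 1 removes a factor of $\sqrt d$ and every $\log n$ factor from the leading term. Their proof sets $\alpha$ using $n$, $\sigma$, and $\|\theta_*\|_2$. Ours uses only $K/d$ and $\kappa$. Theorem 4 covers Gaussian arms with unequal variances, which their analysis excludes. These guarantees are for the modified algorithm, and we claim no new bound for LinCORe itself.

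Corollary 3 changes the known bounds on both sides. For $K=d\cdot\mathrm{polylog}(d)$, the upper bound falls from $\sqrt{dn\log d}$ to $\sqrt{dn\log\log d}$. For $K=d^2$, the lower bound rises from $\sqrt{dn}$ to $\sqrt{dn\log d}$.

ReCORe also resamples rarely. The initial design gives $\det G_t/\det G_{2d+1}\le(1+t/d)^d$, so there are only $O(d\log(en/d))$ refreshes in $n$ rounds.

The main difficulty in Theorem 1 is that the bonus is too small for all estimates to be accurate at once. We instead track the $d$ most under-explored arms and the optimal arm, and show that their excess uncertainty contracts in expectation. The main difficulty in Theorem 2 is adaptivity. We hide one good arm in a Gaussian background and show that no sampling rule learns much about more than a small fraction of the candidates.

### 4.2 Reward Pool

The analysis needs two properties of the pool, both proved in Appendix A.4. The first is that it has the scale of the noise.

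**Lemma 5.** *Under Assumption 1, a pool formed from $N$ reward pairs of fixed arms satisfies*
$$\sigma^2/\kappa\le\sigma^2(\mathcal R)\le3\sigma^2\tag{1}$$
*with probability at least $1-2e^{-cN/\kappa^2}$, for a universal $c>0$.*

The second is that the perturbed fits measure the uncertainty of each arm.

**Lemma 6.** *There is a universal $r_0$ such that, given any nonzero pool, with probability at least $1-2/N^2$,*
$$\tfrac12\le\frac{s_i^2}{\sigma^2(\mathcal R)\,\|x_i\|^2_{G_t^{-1}}}\le\tfrac32\tag{2}$$
*holds for all arms $i$ at all refresh steps $t$ of the epoch.*

## 5 Related Work

For a fixed finite arm set, exponential weights has $O(\sqrt{dn\log K})$ regret with bounded rewards (Bubeck et al., 2012). Phased elimination has $O(\sqrt{dn\log(Kn)})$ expected regret (Lattimore and Szepesvári, 2020, Chapter 22). Wang (2026) and Gopalan (2026) obtained $O(d\sqrt n)$ for compact arm sets in the unit ball, given a bound on the noise level. That rate is better than ours when $L\gg d$ and worse when $L\ll d$. Freezing an estimate to obtain a fixed design is common to phased methods. Gopalan (2026) also carries a potential across doubling stages, although a different one from ours.

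LinCORe builds on perturbed-history exploration (Kveton et al., 2020), and Wu et al. (2022) study a related residual bootstrap. Bonuses computed from several perturbed fits appear in Ash et al. (2022) and Kitamura et al. (2026). Like theirs, our bonus is a randomized estimate of a confidence width. Determinant doubling is due to Abbasi-Yadkori et al. (2011). Our initial design is a volumetric spanner (Hazan and Karnin, 2016), found by local search as in Bhaskara et al. (2023).

The lower bound $\Omega(d\sqrt n)$ is known for exponentially many arms (Dani et al., 2008). Products of multi-armed bandits give $\Omega(\sqrt{dn\log K/\log d})$; see Tajdini et al. (2025) for such a construction. The lower bound of Li et al. (2019) needs arm sets that change over time. Maiti et al. (2026) use a Gaussian prior to prove Gaussian-width lower bounds for non-adaptive designs.

A rate of the same form as ours is known for bandits with expert advice, where the advice varies across rounds (Kale, 2014; Ito, 2024; Chase et al., 2025). We borrow from those lower bounds the idea of hiding the good arm in one of many blocks. The truncated second-moment method in Appendix A.5 is standard in signal detection (Ingster and Suslina, 2003).

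## 6 Conclusions

We showed that exploration driven by a reward pool can be minimax optimal up to a constant, and that the optimal rate for $K\le2^d$ fixed arms is $\sqrt{dn\log(eK/d)}$. Our constants are large, and we have not evaluated ReCORe empirically. We do not know whether one perturbed fit per round, without replays, can attain the same rate.

## A Proofs

Appendix A.1 collects tools and notation. Appendix A.2 proves the upper bounds from the lemmas in Appendices A.3 and A.4. Appendix A.5 proves the lower bound from the lemmas in Appendix A.6.

### A.1 Background

The constants $c,C_1,C_2$ are universal. The constant $C$ may depend on $\kappa$ and $A$. Both $c$ and $C$ may change between lines. We use three standard facts.

**(F1) Bernstein's inequality** (Vershynin, 2018, Lemma 2.7.6 and Theorem 2.8.1). If $Z_1,\dots,Z_r$ are independent and $\rho^2$-sub-Gaussian, and $0<y\le1$, then
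$$\mathbb P\Big(\Big|\tfrac1r\textstyle\sum_j(Z_j^2-\mathbb EZ_j^2)\Big|>y\rho^2\Big)\le2e^{-cry^2}.$$

**(F2) Line crossing.** If $S(s)$ is the sum of the first $s$ terms of an independent $\sigma^2$-sub-Gaussian sequence and $a,b>0$, then $\mathbb P(\exists s:S(s)\ge a+bs)\le e^{-2ab/\sigma^2}$. This is Ville's inequality for the supermartingale $\exp(2b(S(s)-bs)/\sigma^2)$.

**(F3) Elliptical potential** (Abbasi-Yadkori et al., 2011, Lemma 11). If $V_1\succ0$, $V_{j+1}=V_j+z_jz_j^\top$, and $\|z_j\|_{V_1^{-1}}\le1$ for all $j$, then
$$\textstyle\sum_j\|z_j\|^2_{V_j^{-1}}\le2d\log\big(1+\frac1d\sum_j\|z_j\|^2_{V_1^{-1}}\big).$$

**Initial design.** Take $2d$ arms, with repetition, whose Gram matrix $G$ is invertible and whose determinant cannot be increased by replacing one entry. Suppose that $\|x_i\|_{G^{-1}}>1$. Adding $x_i$ more than doubles the determinant. In the enlarged list, the leverage scores of the $2d$ old entries sum to at most $d$, so one of them is at most $1/2$. Removing that entry at most halves the determinant, a contradiction.

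**One epoch.** Fix an epoch of size $N$ and condition on the history before it. Sums over $t$ run from $N+1$ to $2N$. Let
$$w_{i,t}=\|x_i\|_{G_t^{-1}},\qquad v_i=w_{i,N+1}\le1,\qquad H_i=v_i^{-2}\ge1,\qquad\beta^2=A\sigma^2L .$$

Let $E$ be the event that (1) and (2) hold. By Lemmas 5 and 6, $\mathbb P(\bar E)\le C/N^2$. If $t'\le t$ is the latest refresh, then $G_{t'}\preceq G_t$ and $\det G_t\le2\det G_{t'}$, which imply $G_t\preceq2G_{t'}$. Therefore, on $E$,
$$\beta^2w_{i,t}^2\le b_{i,t}^2\le18\kappa\beta^2w_{i,t}^2,\qquad H_i/2\le h_i\le2H_i.\tag{3}$$

The replayed design is fixed, so $\zeta_i=(x_i^\top\hat\theta-\mu_i)/(\sigma v_i)$ is 1-sub-Gaussian. Give each arm an infinite i.i.d. noise sequence for the exploration steps, with partial sums $S_i(s)$. Define
$$\chi_i=|\zeta_i|+\sup_{s\ge0}\frac{|S_i(s)|}{\sigma v_i(H_i+s)} .$$
By (3), the error $\varepsilon_{i,t}=\hat\mu_{i,t}-\mu_i$ satisfies, on $E$,
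$$|\varepsilon_{i,t}|\le2\,\frac{H_i\sigma v_i|\zeta_i|+|S_i(T_{i,t})|}{H_i+T_{i,t}}\le2\sigma v_i\chi_i.\tag{4}$$
By (F2), the supremum in $\chi_i$ exceeds $y$ with probability at most $2e^{-2y^2}$. Splitting $y$ into $2y/3$ and $y/3$, and then integrating, we get
$$\mathbb P(\chi_i>y)\le4e^{-y^2/5},\qquad\mathbb E\chi_i^2\le20,\qquad\mathbb E(\chi_i^2-5L)_+\le8d/K.\tag{5}$$

**Potential.** Define the excess widths $q_i=(\beta v_i-2\Delta_i)_+$, and let
$$\|q\|_*^2=q_1^2+\frac1d\max_{|S|=d}\sum_{i\in S}q_i^2,\qquad\Phi=N\|q\|_*^2,\qquad D=\sum_t\Delta_{J_t}^2 .$$
The norm $\|\cdot\|_*$ is monotone on nonnegative vectors, and the all-ones vector has squared norm 2. In particular, $\Phi\le2N\beta^2$. We write $v'$, $q'$, and $\Phi'=2N\|q'\|_*^2$ for the values in the next epoch.

### A.2 Regret Bounds

*Proof of Theorem 1.* Fix $A$ as in Lemma 8, which states that
$$\mathbb E\Phi'\le\Phi/2+C\sigma^2dL,\qquad\mathbb E[D\mathbf 1_E]\le3\Phi+C\sigma^2dL .$$
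In the first epoch, $\Phi\le4d\beta^2$. By induction, the unconditional expectations of $\Phi$ and $D\mathbf 1_E$ are at most $C\sigma^2dL$ in every epoch. By the Cauchy–Schwarz inequality and $\Delta_i\le1$,
$$\mathbb E\sum_{t=N+1}^{2N}\Delta_{J_t}\le\sqrt{N\,\mathbb E[D\mathbf 1_E]}+N\,\mathbb P(\bar E)\le C\sigma\sqrt{dLN}+C/N .$$
We sum this over the current and earlier epochs, add the initial design, and get
$$\mathbb E\sum_{\ell=1}^{2N}\Delta_{J_\ell}\le C(\sigma\sqrt{dLN}+d).$$
The epoch pulls each of these entries at most twice, so its regret is at most twice this bound.

The epoch of size $N$ starts after $3(N-2d)$ rounds. Since $n\ge d$, only epochs with $N\le3n$ start within $n$ rounds. There are $O(\log(en/d))$ of them, and their values of $\sqrt N$ sum to $O(\sqrt n)$. ∎

This proof uses the lower bound on the noise variance only through (1). Hence Theorem 1 also holds for *any* $\sigma^2$-sub-Gaussian noise if step 2 is replaced by a fixed pool that satisfies (1). We use this next.

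*Proof of Theorem 4.* Let $\sigma=\max_i\sigma_i$ and $p=\lceil C\log(en)\rceil$. We may assume that $n\ge2pd$ and $\sigma\sqrt{dnL}\le n$, since otherwise $R(n)\le n$ suffices.

A *batch* consists of $2p$ pulls of one arm $i$. Its $p$ paired differences and their negatives form a pool $\mathcal R'$. Apply Lemma 5 to each batch. If the constant in $p$ is large enough, then with probability at least $1-1/n$, each of the first $n$ batches satisfies $\sigma_i^2/\kappa\le\sigma^2(\mathcal R')\le3\sigma_i^2$. Call this event $E_0$.

The algorithm keeps a reference pool, whose variance we denote by $\rho^2$. Initially it is $(\rho_0,-\rho_0)$ with $\rho_0=(nL)^{-1/2}$. This is the only pool that does not come from data. A *run* executes Algorithm 1 with three changes:

- Each pull is a batch, and the reward is the batch average.
- The pool is the reference pool divided by $\sqrt{2p}$.
- The parameter $\kappa$ is replaced by $4\kappa$.

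When a batch has $\sigma^2(\mathcal R')>4\rho^2$, its pool becomes the reference and a new run starts.

Fix a run and condition on its past. Consider the instance in which the arms with $\sigma_i^2>4\kappa\rho^2$ are made noiseless. Its batch averages are sub-Gaussian with parameter $4\kappa\rho^2/(2p)$, and the pool satisfies (1) for this parameter and $4\kappa$. By the fixed-pool version of Theorem 1, the regret of $\lceil n/(2p)\rceil$ uninterrupted batches on this instance is at most
$$C\big(\rho\sqrt{dnL}+pd\log(en)\big).\tag{6}$$

Couple this execution with the real run. The two agree until the first batch of a modified arm. On $E_0$, that batch ends the real run. So (6) bounds the expected regret that the real run incurs on $E_0$.

On $E_0$, all runs have $\rho\le\bar\rho=\max\{\rho_0,\sqrt3\sigma\}$. Whether a run meets this condition is determined at its start, so it suffices to sum (6) over such runs. Since $\rho$ at least doubles at each restart and $\sigma/\rho_0\le n$, there are $O(\log(en))$ of them, and their values of $\rho$ sum to at most $2\bar\rho$. Finally, $\rho_0\sqrt{dnL}=\sqrt d$, and $\bar E_0$ contributes at most 1. ∎

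### A.3 Regret Lemmas

We work in one epoch, conditioned on its past. Let $N_i$ be the number of exploration steps that pull arm $i$. Step $t$ is *early* if $T_{J_t,t}<N/d$, and *late* otherwise. Define
$$W=\sum_{t\text{ early}}v_{J_t}^2=\sum_i\min\{N_i,N/d\}\,v_i^2,\qquad a_t=|\varepsilon_{J_t,t}|+b_{J_t,t},\qquad U=\sum_ta_t^2 .$$
The first lemma bounds the errors and bonuses of the pulled arms.

**Lemma 7.** *For any $A\ge1$, we have $\mathbb E[U\mathbf 1_E]\le C_1\sigma^2L\,\mathbb E[W\mathbf 1_E]+C\sigma^2dL$, where $C_1$ depends on neither $A$ nor $\kappa$.*

*Proof.* By (4) and $H_i^2v_i^2=H_i$, on $E$,
$$U\le2\sum_tb_{J_t,t}^2+16\sigma^2\sum_i\omega_i\zeta_i^2+16\sum_i\sum_{s=0}^{N_i-1}\frac{S_i(s)^2}{(H_i+s)^2},\qquad\omega_i=\sum_{s=0}^{N_i-1}\frac{H_i}{(H_i+s)^2}.$$
We bound the three terms in turn.

*Term 1.* In a late step, $G_t\succeq(N/d)X_tX_t^\top$, and so $w_{J_t,t}^2\le d/N$. For the early steps, we drop the late ones from $G_t$, which only increases the widths, and apply (F3). Thus
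$$\sum_tw_{J_t,t}^2\le d+2d\log(1+W/d).$$
Now use (3) and $\log(1+x)\le\nu x+\log(1/\nu)$ with $\nu=1/(36\kappa A)$. On $E$,
$$\sum_tb_{J_t,t}^2\le\sigma^2LW+C\sigma^2dL .$$

*Term 2.* We have $\omega_i\le\min\{N_iv_i^2,2\}$, and at most $d$ arms have $N_i>N/d$. So $\sum_i\omega_i\le W+2d$, and
$$\sum_i\omega_i\zeta_i^2\le5L(W+2d)+2\sum_i(\chi_i^2-5L)_+ .$$
By (5), the last term has expectation at most $16d$.

*Term 3.* The process $\sum_iS_i(T_{i,t})^2/(H_i+T_{i,t})$ is nonnegative and starts at zero. Suppose that step $t$ pulls arm $i$ with $T_{i,t}=s$. The conditional expected increment of the process is then at most
$$\frac{\sigma^2}{H_i+s+1}-\frac{S_i(s)^2}{(H_i+s)(H_i+s+1)} .$$
We sum over $t$ and use $H_i+s+1\le2(H_i+s)$ to get
$$\mathbb E\sum_i\sum_{s<N_i}\frac{S_i(s)^2}{(H_i+s)^2}\le2\sigma^2\,\mathbb E\sum_i\sum_{s<N_i}\frac1{H_i+s+1}\le2\sigma^2(\mathbb EW+d).$$
The last inequality holds because an early step contributes at most $v_i^2$ and a late step at most $d/N$.

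Finally, $W\le N$ gives $\mathbb EW\le\mathbb E[W\mathbf 1_E]+C$. Adding the three bounds proves the claim. ∎

The second lemma is the contraction.

**Lemma 8.** *If $A$ is a large enough universal constant, then $\mathbb E[D\mathbf 1_E]\le3\Phi+C\sigma^2dL$ and $\mathbb E\Phi'\le\Phi/2+C\sigma^2dL$.*

*Proof.* By the choice of $J_t$ and (4), on $E$, for all $i$ and $t$,
$$\Delta_{J_t}+b_{i,t}\le\Delta_i+2\sigma v_i\chi_i+a_t.\tag{7}$$
Let $\bar D=\mathbb E[D\mathbf 1_E]$ and $\bar U=\mathbb E[U\mathbf 1_E]$. Both are finite. Take $i=1$ in (7), square, and sum over $t$. Since $q_1=\beta v_1$, we have $N\sigma^2v_1^2\le\Phi/A$. So (5) gives
$$\bar D\le160\,\Phi/A+2\bar U .$$

Next, $\beta^2v_i^2\le8\Delta_i^2+2q_i^2$. The weights $\min\{N_i,N/d\}$ are at most $N/d$ and sum to at most $N$. Hence $\beta^2W\le8D+2\Phi$, and Lemma 7 yields
$$\bar U\le\frac{C_1}A(8\bar D+2\Phi)+C\sigma^2dL .$$
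For $A\ge\max\{160,32C_1\}$, the last two displays imply
$$\bar U\le\frac{20C_1}A\Phi+C\sigma^2dL,\qquad\bar D\le3\Phi+C\sigma^2dL.\tag{8}$$
This proves the first claim.

For the second claim, call arm $i$ an *outlier* if $\chi_i>\sqrt{AL}/8$. Let $\tilde q_i=q_i$ for outliers and $\tilde q_i=0$ otherwise. Widths never increase, so $q_i'\le q_i$ for every arm. If $i$ is not an outlier, then
$$2\sigma v_i\chi_i\le\beta v_i/4\le\Delta_i/2+q_i/4 .$$
Apply (7) at a step with $a_t^2\le U/N$, and note that $\beta v_i'\le b_{i,t}$ by (3). It follows that on $E$, for all arms,
$$q_i'\le q_i/4+\tilde q_i+\sqrt{U/N},\qquad\text{and so}\qquad\Phi'\le\tfrac38\Phi+6N\|\tilde q\|_*^2+12U .$$

By (5), each arm is an outlier with probability at most $4e^{-AL/320}$. For $A\ge320$,
$$\mathbb E\|\tilde q\|_*^2\le4e^{-AL/320}\Big(q_1^2+\frac1d\sum_iq_i^2\Big)\le4e^{-AL/320}\,\frac Kd\,\|q\|_*^2\le4e^{1-A/320}\|q\|_*^2 .$$
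Together with (8), this gives $\mathbb E[\Phi'\mathbf 1_E]\le\Phi/2+C\sigma^2dL$ for a large universal $A$. Finally, $\mathbb E[\Phi'\mathbf 1_{\bar E}]\le4N\beta^2\,\mathbb P(\bar E)\le C\sigma^2L$. ∎

### A.4 Reward Pool Lemmas

*Proof of Lemma 5.* The differences $Y_\ell-Y_\ell'$ are independent and $2\sigma^2$-sub-Gaussian. Their second moments lie in $[2\sigma^2/\kappa,2\sigma^2]$, and $\sigma^2(\mathcal R)$ is the average of their squares. Apply (F1) with $y=1/(2\kappa)$. ∎

*Proof of Lemma 6.* Condition on the history before a refresh at step $t$, and fix an arm $i$. We have $\sum_{\ell<t}(x_i^\top G_t^{-1}X_\ell)^2=w_{i,t}^2$. So the variables
$$\frac{x_i^\top G_t^{-1}\sum_{\ell<t}X_\ell Z_\ell^j}{\sigma(\mathcal R)\,w_{i,t}},\qquad j\in[r],$$
are independent and centered, with unit variance. By Hoeffding's lemma, they are $\psi(\mathcal R)$-sub-Gaussian. By (F1) with $y=1/(2\psi(\mathcal R))$, inequality (2) fails with probability at most $2(KN)^{-cr_0/4}$. Set $r_0=12/c$ and take a union bound over the $K$ arms and at most $N$ refreshes. ∎

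### A.5 Lower Bound

Let $\delta=10^{-3}$, and let $m_0$ be a large enough universal constant.

*Proof of Theorem 2.* Let $k=\lfloor K/d\rfloor$ and $m=\min\{k,\lfloor d/2\rfloor\}$.

If $m<m_0$, then $\min\{d,L\}$ is bounded by a constant, and we use $d$ orthogonal arms and copies of them. The standard bound for $d$ Gaussian arms gives $R(n)\ge c\min\{n,\sigma\sqrt{dn}\}$ (Lattimore and Szepesvári, 2020, proof of Theorem 15.2, with gap $\min\{1/2,\sigma\sqrt{(d-1)/(4n)}\}$).

Now let $m\ge m_0$. We use $B$ blocks of dimension $m$, each with $M$ arms:

- If $m=k$, set $B=\lfloor d/(2m)\rfloor$ and $M=m^2$.
- If $m<k$, set $B=1$ and $M=\lfloor\min\{K/2,e^{\delta m/32}\}\rfloor$.

In both cases,
$$m^2\le M\le e^{\delta m/32},\qquad d/4\le Bm\le d/2,\qquad BM\le K/2,\qquad\log M\ge c\min\{d,L\}.$$

**Arms.** Take $u_1,\dots,u_M\in\mathbb R^m$ from Lemma 9. Split the coordinates of $\mathbb R^d$ into a first coordinate, $B$ blocks of size $m$, and a remainder. Arm $(b,i)$ has 1 in the first coordinate, $u_i$ in block $b$, and zeros elsewhere. We add the dummy arms $e_1$ and $e_1+e_j$, for each coordinate $j$ in the remainder, and then copies of $e_1$ until there are $K$ arms. This is possible because $K\ge2d$. By Lemma 9(b), the arms span $\mathbb R^d$.

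**Priors.** Let
$$\lambda^2=64\log M,\qquad n_0=\lceil100n/B\rceil,\qquad\eta=\min\Big\{\sqrt{\frac{\delta m}{8n_0}},\ \frac2{5\sigma\lambda}\Big\}.$$
Since $n\ge d\ge Bm$, we have $n_0\le101n/B$ and $\eta^2\le\delta$. The parameter vector is
$$\theta_*=(1/2,\ \sigma\eta\gamma_1,\dots,\sigma\eta\gamma_B,\ 0),\qquad\gamma_b\in\mathbb R^m .$$

Call $g\in\mathbb R^m$ *flat* if $\max_i|u_i^\top g|\le\lambda/4$. A standard Gaussian vector fails to be flat with probability at most $2Me^{-\lambda^2/32}=2/M$.

Fix an algorithm. Under $\mathbb P_\circ$, the $\gamma_b$ are independent standard Gaussian vectors conditioned to be flat. The law $\mathbb P^b_z$ is the same, except that $\gamma_b\sim\mathcal N(z,I_m)$. The total variation distance between $\mathbb P_0^b$ and $\mathbb P_\circ$ is at most $2/M$.

Let $\mathcal S_{b,i}$ be the event that arm $(b,i)$ is pulled more than $n/2$ times. We claim that
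$$\operatorname{avg}_{b,i}\mathbb P^b_{\lambda u_i}(\mathcal S_{b,i})\le1/3.\tag{9}$$

Fix a block $b$. Let $V_t=\eta^2\sum uu^\top$, where the sum is over the pulls of block $b$ in the first $t$ rounds and $u$ is the block vector of the pulled arm. Let
$$Q_t=I_m-(I_m+V_t)^{-1}.$$
Then $0\preceq Q_t\preceq I_m$ and $Q_t\preceq V_t$. By the Sherman–Morrison formula, $0\preceq Q_t-Q_{t-1}\preceq\eta^2I_m$.

Let $F_b$ be the event that block $b$ is pulled at least $n_0$ times in the $n$ rounds. Let $\tau$ be the round of its $n_0$-th pull on $F_b$, and $\tau=n$ otherwise. Write $Q=Q_\tau$ and $O_i=\{u_i^\top Qu_i>\delta\}$. Since $\operatorname{tr}Q\le\eta^2n_0\le\delta m/8$, Lemma 9(c) shows that at most $C_2m$ of the events $O_i$ occur on any history. We decompose
$$\mathcal S_{b,i}\subseteq O_i\ \cup\ (\mathcal S_{b,i}\cap\bar F_b\cap\bar O_i)\ \cup\ (F_b\cap\bar O_i)$$
and bound the three events in turn. Note that $e^{\delta\lambda^2}=M^{0.064}$.

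**Event 1.** Stop at the first round in which $u_i^\top Q_tu_i>\delta$, or at $\tau$ if that comes earlier. The event $O_i$ is determined at this time, and $u_i^\top Q_tu_i\le\delta+\eta^2\le2\delta$ then. By Lemma 10 and Jensen's inequality,
$$\operatorname{avg}_i\mathbb P^b_{\lambda u_i}(O_i)\le e^{\delta\lambda^2}\sqrt{C_2m/M}\le\sqrt{C_2}\,M^{0.064-1/4}.$$

**Event 2.** On this event, $\tau=n$ and $u_i^\top Q_nu_i\le\delta$. The events $\mathcal S_{b,i}$ are disjoint. By Lemma 10 and Jensen's inequality,
$$\operatorname{avg}_i\mathbb P^b_{\lambda u_i}(\mathcal S_{b,i}\cap\bar F_b\cap\bar O_i)\le M^{0.032-1/2}.$$

**Event 3.** If $B=1$, then $n_0>n$ and $F_b$ is empty. Otherwise $M=m^2$. With the likelihood ratio $\Lambda$ of Lemma 10, define
$$\bar\Lambda=\operatorname{avg}_i\Lambda_\tau(\lambda u_i)\mathbf 1_{\bar O_i},\qquad z_{ij}=\lambda(u_i+u_j).$$
By (10),
$$\mathbb E_0^b\bar\Lambda^2=\operatorname{avg}_{i,j}\mathbb E^b_{z_{ij}}\big[e^{\lambda^2u_i^\top Qu_j}\mathbf 1_{\bar O_i\cap\bar O_j}\big].$$
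On $\bar O_i\cap\bar O_j$, the Cauchy–Schwarz inequality gives $|u_i^\top Qu_j|\le\delta$ and $z_{ij}^\top Qz_{ij}\le4\delta\lambda^2$. We split each expectation on $\Gamma_{ij}=\{\lambda^2|u_i^\top Qu_j|>1\}$ and apply Lemma 10 to $\Gamma_{ij}\cap\bar O_i\cap\bar O_j$. This bounds the expectation by $e+e^{3\delta\lambda^2}\sqrt{\mathbb P_0^b(\Gamma_{ij})}$.

By Lemma 9(b), $\operatorname{avg}_{i,j}(u_i^\top Qu_j)^2\le2/m$ on every history. Thus $\operatorname{avg}_{i,j}\mathbb P_0^b(\Gamma_{ij})\le2\lambda^4/m$, and for large $m_0$,
$$\mathbb E_0^b\bar\Lambda^2\le e+\sqrt2\,\lambda^2M^{0.192-1/4}\le4 .$$
By the Cauchy–Schwarz inequality,
$$\operatorname{avg}_i\mathbb P^b_{\lambda u_i}(F_b\cap\bar O_i)=\mathbb E_0^b[\bar\Lambda\mathbf 1_{F_b}]\le2\sqrt{\mathbb P_\circ(F_b)+2/M}.$$
At most $n/n_0\le B/100$ of the events $F_b$ occur together. So the average of this bound over $b$ is at most $2\sqrt{1/100+2/M}$.

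The sum of the three bounds tends to $1/5$ as $M\to\infty$. This proves (9) for large $m_0$.

**Regret.** Choose $(b,i)$ with $\mathbb P^b_{\lambda u_i}(\mathcal S_{b,i})\le1/3$. Under this law, $\gamma_b-\lambda u_i$ is flat with probability at least $5/6$. Hence there is a fixed $\theta_*$ for which $\gamma_b-\lambda u_i$ and all other blocks are flat, and under which $\mathcal S_{b,i}$ has probability at most $1/2$.

For this $\theta_*$, all means are within $5\sigma\eta\lambda/4\le1/2$ of $1/2$. Arm $(b,i)$ has mean at least $1/2+3\sigma\eta\lambda/4$. By Lemma 9(a), every other arm has mean at most $1/2+\sigma\eta\lambda/2$. Therefore
$$R(n)\ge\frac12\cdot\frac n2\cdot\frac{\sigma\eta\lambda}4\ge c\min\big\{n,\ \sigma\sqrt{nBm\log M}\big\}.$$
The theorem follows from $Bm\ge d/4$ and $\log M\ge c\min\{d,L\}$. ∎

### A.6 Lower Bound Lemmas

The first lemma constructs the arms. Part (c) holds for all $Q$ at once, which is what lets us handle adaptive sampling.

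**Lemma 9.** *Let $m\ge m_0$ and $m^2\le M\le e^{\delta m/32}$. There are unit vectors $u_1,\dots,u_M\in\mathbb R^m$ such that:*

*(a) $|u_i^\top u_j|\le1/4$ for all $i\ne j$;*

*(b) $\frac1{2m}I_m\preceq\frac1M\sum_iu_iu_i^\top\preceq\frac2mI_m$;*

*(c) for every $0\preceq Q\preceq I_m$ with $\operatorname{tr}Q\le\delta m/8$, at most $C_2m$ indices $i$ have $u_i^\top Qu_i>\delta$.*

*Proof.* Let $u_i=\xi_i/\sqrt m$, where the $\xi_i$ are independent and uniform on $\{\pm1\}^m$. By Hoeffding's inequality, (a) fails with probability at most $M^2e^{-m/32}$.

The singular values of the matrix with rows $\xi_i$ lie in $\sqrt M\pm O(\sqrt m)$ with probability at least $1-2e^{-m}$ (Vershynin, 2018, Theorem 4.6.1). Since $M\ge m^2$, this gives (b).

For (c), fix an admissible $Q$ and let $g\sim\mathcal N(0,I_m)$. Then
$$\mathbb Ee^{\xi_i^\top Q\xi_i/4}=\mathbb Ee^{g^\top Q^{1/2}\xi_i/\sqrt2}\le\mathbb Ee^{g^\top Qg/4}=\det(I_m-Q/2)^{-1/2}\le e^{\operatorname{tr}Q/2}.$$
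By Markov's inequality, $\mathbb P(u_i^\top Qu_i>\delta/2)\le e^{-\delta m/16}$. So at least $s$ indices exceed $\delta/2$ with probability at most $M^se^{-\delta ms/16}\le e^{-\delta ms/32}$.

By the volume argument, the set of admissible matrices contains a $\delta/2$-net in operator norm of size at most $(1+4/\delta)^{m^2}$. Take $s=\lceil64\delta^{-1}m\log(1+4/\delta)\rceil$. By a union bound, every net point has fewer than $s$ such indices, except with probability $(1+4/\delta)^{-m^2}$. If $u_i^\top Qu_i>\delta$, then the value at the nearest net point exceeds $\delta/2$. This gives (c).

The three failure probabilities sum to less than 1 for large $m_0$. ∎

The second lemma is the change of measure. It uses the notation of Appendix A.5.

**Lemma 10.** *Let $T\le n$ be a stopping time of the observed history. Let $\Lambda_T(z)$ be the likelihood ratio of $\mathbb P_z^b$ to $\mathbb P_0^b$ on the history up to $T$. Then*
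$$\Lambda_T(z)\Lambda_T(z')=\Lambda_T(z+z')\,e^{z^\top Q_Tz'}.\tag{10}$$
*Moreover, if an event $F$ is determined by that history and $z^\top Q_Tz\le a$ on $F$, then*
$$\mathbb P_z^b(F)\le e^{a/2}\sqrt{\mathbb P_0^b(F)}.$$

*Proof.* Let $y=\eta\sum u\,(Y-1/2)/\sigma$, summed over the pulls of block $b$ up to $T$, where $Y$ is the observed reward. The blocks are independent under the prior. So the density of the history is a factor that does not depend on $z$, times
$$\int e^{\gamma^\top y-\frac12\gamma^\top V_T\gamma-\frac12\|\gamma-z\|_2^2}\,d\gamma\ \propto\ e^{\frac12(y+z)^\top(I_m+V_T)^{-1}(y+z)-\frac12\|z\|_2^2}.$$
Thus
$$\Lambda_T(z)=\exp\big(z^\top(I_m+V_T)^{-1}y-\tfrac12z^\top Q_Tz\big),$$
which implies (10). By the Cauchy–Schwarz inequality and (10),
$$\mathbb P_z^b(F)^2\le\mathbb E_0^b[\Lambda_T(z)^2\mathbf 1_F]\,\mathbb P_0^b(F)\le e^a\,\mathbb E_0^b[\Lambda_T(2z)]\,\mathbb P_0^b(F)=e^a\,\mathbb P_0^b(F).\qquad∎$$
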